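\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{A Short Proof of Consistency and the Bias Bound\\
for the Mean-Median Deviation Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\normalsize
Risk-averse policy gradient methods often estimate a quantile and a gradient from one batch of
samples, which makes the gradient estimate biased. For Mean-Median Deviation, Luo, Pan, Tan and
Poupart showed that the estimate is consistent and that, under an extra regularity assumption, its
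bias is $O(n^{-1/2})$. Their proof treats the samples below and above the median separately and
relies on results of Hong and Liu about sums truncated at an empirical quantile. We observe that
the jumps of the two truncated sums cancel. Apart from one doubly counted sample, the estimator is
a Lipschitz function of the median plugged into it, and both theorems follow from Hoeffding's
inequality and the law of large numbers. One further paragraph removes the extra assumption. The
same proof covers the gradient estimator of conditional value-at-risk.
\end{abstract}

\section{Introduction}

A risk-averse agent can be trained by penalizing the dispersion of its return.
\citet{luo2025} compare nine such penalties and derive a gradient estimator for each. Their main
theoretical results, Theorems~1 and~2 of that paper, concern Mean-Median Deviation (MMD): the
gradient estimator built from $n$ samples is consistent, and its bias is $O(n^{-1/2})$. The
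difficulty is that every summand of the estimator involves the empirical median, and so depends on
the whole batch.

Their argument adapts the analysis of conditional value-at-risk (CVaR) by \citet{tamar2015a}. The
estimator is split into two truncated sums, and the empirical median is replaced by the true one
first in the weights and then in the indicators. Replacing it in the indicators requires a
convergence result and an $o(n^{-1/2})$ bias theorem of \citet{hong2009}, and the latter brings in
an additional continuity assumption. In related work, \citet[Appendix~C.1]{greenberg2022} relate the
bias of the CVaR estimator to the error of its quantile baseline. \citet{vijayan2021} and
\citet{pachal2025} give mean squared error bounds for distortion riskmetrics, but they assume a
smooth distortion function, and the distortion $\min\{u,1-u\}$ of MMD has a corner.

In this paper we keep the weights and the indicators together. A sample $x$ then receives the weight
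\begin{equation}\label{eq:w}
  w(x,t)=x-b+2(t-x)_+ ,
\end{equation}
where $t$ is the median plugged in, $b$ bounds the return, and $y_+=\max\{y,0\}$. This weight is
$2$-Lipschitz in $t$. The cost of using the empirical median is therefore bounded on every
realization of the batch, and the dependence between the summands never has to be analyzed. The
results of Hong and Liu are not needed. We also derive the gradient formula from two inequalities,
in place of the Choquet representation and the exchange of integrals used by \citet{luo2025}, and we
show that their additional assumption can be dropped, even when the median is not unique.

The individual tools are classical. The hinge $(t-x)_+$ comes from the CVaR formula of
\citet{rockafellar2000}. The gradient formula is proved by the envelope argument of
\citet{danskin1967}; an envelope theorem was applied to risk gradients by \citet{tamar2015b}.
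Bounding an empirical quantile by Hoeffding's inequality is a textbook step
\citep[Section~2.3]{serfling1980}. We write out each of these steps.

\section{Preliminaries}

\subsection{Quantiles and Measures of Variability}

Let $X$ take values in $[-b,b]$ and have a continuous cdf $F$. For $\alpha\in(0,1)$, its
$\alpha$-quantile is $q_\alpha(X)=\inf\{t:F(t)\ge\alpha\}$, so $F(q_\alpha(X))=\alpha$. Mean-Median
Deviation and lower tail CVaR \citep{rockafellar2000} are given by
\begin{equation}\label{eq:min}
  \MMD[X]=\min_t\E|X-t|,\qquad
  -\CVaR_\alpha(X)=\min_t\E\big[\alpha^{-1}(t-X)_+-t\big].
\end{equation}
The two objectives have derivatives $2F(t)-1$ and $F(t)/\alpha-1$. Hence the minima are attained at
$q_{1/2}(X)$ and $q_\alpha(X)$, respectively.

\subsection{Empirical Quantiles}

Let $x_1,x_2,\dots$ be i.i.d.\ copies of $X$. The empirical cdf and empirical $\alpha$-quantile of
the first $n$ are
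\[
  \hat F(t)=\frac1n\sum_{i=1}^n\I_{x_i\le t},\qquad \hat q=\inf\{t:\hat F(t)\ge\alpha\}.
\]
Thus $\hat F(t)\ge\alpha$ if and only if $t\ge\hat q$, and almost surely exactly one of
$x_1,\dots,x_n$ equals $\hat q$. By the inequality of \citet{hoeffding1963}, for fixed $t$ and
$\varepsilon>0$ each of the events $\hat F(t)\ge F(t)+\varepsilon$ and
$\hat F(t)\le F(t)-\varepsilon$ has probability at most $e^{-2n\varepsilon^2}$.

\section{Gradient Estimation for Measures of Variability}

The law of $X$ now depends on a parameter $\theta$ in an open subset of $\mathbb{R}^d$. We work under
Assumptions~1--3 of \citet{luo2025}.

\begin{assumption}\label{a1}
For each $\theta$, the variable $X$ lies in $[-b,b]$ and has a bounded continuous density
$f_X(x;\theta)$ there.
\end{assumption}
\begin{assumption}\label{a2}
At the level $\alpha$ under consideration, the quantile $q_\alpha(X;\theta)$ has bounded partial
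derivatives in $\theta$.
\end{assumption}
\begin{assumption}\label{a3}
The density has partial derivatives in $\theta$, and there is a constant $H$ with
$|\partial_{\theta_j}f_X(x;\theta)|\le Hf_X(x;\theta)$ for all $x$, $\theta$ and $j$.
\end{assumption}

\noindent The last assumption says that the score $\partial_{\theta_j}\log f_X$ is bounded. We allow
the density to vanish, and set the score to zero where it does.

All claims can be checked one coordinate at a time, so fix $\theta$ and $j$. Write $\partial$ for
$\partial_{\theta_j}$, and write $f$, $F$, $q$ and $s$ for the density, cdf, $\alpha$-quantile and
score at $\theta$. Let $f_h$ and $q_h$ be the density and quantile at $\theta+he_j$. Integrating
Assumption~\ref{a3} gives $e^{-H|h|}f\le f_h\le e^{H|h|}f$, so by dominated convergence
\begin{equation}\label{eq:L1}
  (f_h-f)/h\to sf\quad\text{in }L^1[-b,b]\text{ as }h\to0 .
\end{equation}
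In particular $\E[s(X)]=0$.

\subsection{Mean-Median Deviation}

In this subsection $\alpha=\frac12$.

\subsubsection{Mean-Median Deviation Gradient Formula}

\begin{proposition}\label{prop}
Under Assumptions~\ref{a1}--\ref{a3}, $\;\partial\,\MMD[X]=\E[s(X)\,w(X,q)]$.
\end{proposition}

\begin{proof}
Put $\ell(x,t)=|x-t|$ and $M(h)=\min_t\int\ell(x,t)f_h(x)\,dx$. This minimum is attained at $q_h$, so
\[
  \int\ell(x,q_h)\,(f_h-f)\,dx\;\le\;M(h)-M(0)\;\le\;\int\ell(x,q)\,(f_h-f)\,dx .
\]
As $h\to0$ we have $q_h\to q$, and so $\ell(\cdot,q_h)\to\ell(\cdot,q)$ uniformly. Dividing by $h$
and using Eq.~\ref{eq:L1} gives $M'(0)=\E[s(X)\ell(X,q)]$. Finally, $w(x,q)=\ell(x,q)+q-b$ and
$\E[s(X)]=0$.
\end{proof}

\noindent Since $w(x,t)$ equals $2t-x-b$ for $x\le t$ and $-(b-x)$ for $x\ge t$, this is the formula
of \citet{luo2025}.

\medskip
\textit{Biased Estimator.} Their estimator of $\partial\,\MMD[X]$ is\footnote{The first display of
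the estimator in \citet{luo2025} has a plus sign between the two parts. This is a misprint: their
gradient formula and their trajectory version of the estimator both have the minus sign used here.
For $f_X(x;\theta)=(1+\theta x)/2$ on $[-1,1]$ at $\theta=0$, the gradient is $0$, while the version
with the plus sign tends to $1/6$.}
\begin{equation}\label{eq:est}
  \hat g_n=\frac1n\sum_{i=1}^n s(x_i)\Big[(2\hat q-x_i-b)\,\I_{x_i\le\hat q}
  -(b-x_i)\,\I_{x_i\ge\hat q}\Big].
\end{equation}
The bracket is $w(x_i,\hat q)$, except that the one sample equal to $\hat q$ is counted twice. By
Eq.~\ref{eq:w}, we therefore have almost surely
\begin{equation}\label{eq:dec}
  \hat g_n=\frac1n\sum_{i=1}^n s(x_i)\,w(x_i,q)+2\Delta_n+r_n ,
\end{equation}
where the repeated term $r_n=s(\hat q)(\hat q-b)/n$ satisfies $|r_n|\le2bH/n$, and
\begin{equation}\label{eq:delta}
  \Delta_n=\frac1n\sum_{i=1}^n s(x_i)\big[(\hat q-x_i)_+-(q-x_i)_+\big].
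\end{equation}
The first term of Eq.~\ref{eq:dec} is an i.i.d.\ average with the correct mean, and
$|\Delta_n|\le H|\hat q-q|$. This leads to the two main theorems.

\begin{theorem}\label{thm1}
Under Assumptions~\ref{a1}--\ref{a3}, $\;\hat g_n\to\partial\,\MMD[X]$ almost surely as $n\to\infty$.
\end{theorem}

\begin{theorem}\label{thm2}
Under Assumptions~\ref{a1}--\ref{a3}, $\;\E[\hat g_n]-\partial\,\MMD[X]=O(n^{-1/2})$.
\end{theorem}

\noindent The proofs are completed in Appendix~\ref{app}. For the second theorem, \citet{luo2025}
also assume that $f(q)>0$ and that the functions $(2q-x-b)s(x)$ and $(b-x)s(x)$ are continuous at
$q$ (their Assumption~4). Neither condition is required here.

\subsubsection{Mean-Median Deviation Policy Gradient via Sampling}

In reinforcement learning, $X$ is the return $R_\tau$ of a trajectory $\tau$, and $s(x_i)$ in
Eq.~\ref{eq:est} is replaced by $\omega_{\tau_i}$, where
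$\omega_\tau=\sum_{t=0}^{T-1}\partial\log\pi_\theta(a_t|s_t)$. Suppose that $|\omega_\tau|\le H$ for
all $\tau$ and $\theta$. Then Eq.~\ref{eq:L1} also holds for the law of $\tau$. For bounded
measurable $\phi$, differentiating $\E[\phi(R_\tau)]$ in the two ways gives
$\E[\omega_\tau\phi(R_\tau)]=\E[s(X)\phi(X)]$. The scores enter our proofs only through these
expectations, the bound $H$, and the fact that the pairs of returns and scores are i.i.d. Both
theorems thus hold for the trajectory estimator as well.

\subsection{CVaR Deviation}

CVaR Deviation is $\E[X]-\CVaR_\alpha(X)$, and only its second term needs a quantile. The proof of
Proposition~\ref{prop} with $\ell(x,t)=\alpha^{-1}(t-x)_+-t$ gives
$\partial\,\CVaR_\alpha(X)=-\alpha^{-1}\E[s(X)(q-X)_+]$. The estimator of \citet{tamar2015a} is
\[
  \frac1{\alpha n}\sum_{i=1}^n s(x_i)(x_i-\hat q)\,\I_{x_i\le\hat q}
  =-\frac1{\alpha n}\sum_{i=1}^n s(x_i)(q-x_i)_+-\frac{\Delta_n}{\alpha}.
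\]
Lemma~\ref{lem} below holds at every level $\alpha$. Under Assumptions~\ref{a1}--\ref{a3}, this
estimator is therefore strongly consistent and has bias $O(n^{-1/2})$. This recovers the two
results quoted as Theorems~3 and~4 by \citet{luo2025}, without their Assumption~5.

\section{Discussions}

The estimator studied by \citet{hong2009} truncates a pathwise derivative at the empirical quantile,
so its summands do jump when the quantile crosses a sample. The likelihood-ratio estimators above
have no such jump. For CVaR the weight vanishes at the threshold, and for MMD the two weights agree
there. A jump appears only when the estimator is taken apart, which explains why the earlier proofs
needed more machinery and an additional assumption.

\textbf{Limitations.} Like the original theorems, ours concern a fixed $\theta$. The constant in
Theorem~\ref{thm2} is uniform over any set of parameters on which the number $c$ of
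Appendix~\ref{app} stays away from zero. We do not treat returns with atoms, for which a positive
fraction of the samples can be counted twice in Eq.~\ref{eq:est}.

\appendix
\section{Proof of Theorems}\label{app}

\subsection{The Cost of the Empirical Quantile}

\begin{lemma}\label{lem}
Fix $\alpha\in(0,1)$. Under Assumptions~\ref{a1}--\ref{a3}, the quantity $\Delta_n$ of
Eq.~\ref{eq:delta} tends to $0$ almost surely, and $\E|\Delta_n|\le C/\sqrt n$ for a constant $C$
that does not depend on $n$.
\end{lemma}

\noindent Under Assumption~4 of \citet{luo2025}, or whenever the density is positive, only the first
case of the proof occurs.

\begin{proof}
\textit{Case 1: $f(q)>0$.} The ratio $(F(t)-\alpha)/(t-q)$, with value $f(q)$ at $t=q$, is continuous
and positive on $[-b,b]$. Let $c>0$ be its minimum, and let $u>0$. If $\hat q>q+u$, then
$q+u\in[-b,b]$ and $\hat F(q+u)<\alpha\le F(q+u)-cu$. If $\hat q<q-u$, then $q-u\in[-b,b]$ and
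$\hat F(q-u)\ge\alpha\ge F(q-u)+cu$. Hoeffding's inequality gives
\[
  \Pr(|\hat q-q|>u)\le2e^{-2nc^2u^2}.
\]
This is summable in $n$, so $\hat q\to q$ almost surely by the Borel--Cantelli lemma. Integrating
over $u$ gives $\E|\hat q-q|\le c^{-1}\sqrt{\pi/(2n)}$. Since $|\Delta_n|\le H|\hat q-q|$, the lemma
holds with $C=Hc^{-1}\sqrt{\pi/2}$.

\medskip
\textit{Case 2: $f(q)=0$.} Here $\hat q$ need not converge, and we bound the slope instead. We have
\[
  \Delta_n=\int_q^{\hat q}A_n(t)\,dt,\qquad\text{where}\quad
  A_n(t)=\frac1n\sum_{i=1}^n s(x_i)\,\I_{x_i\le t}.
\]
For $t$ strictly between $q$ and $\hat q$, the value $\hat F(t)$ lies between $\hat F(q)$ and
$\alpha$, so $|A_n(t)-A_n(q)|\le H|\hat F(t)-\hat F(q)|\le H|\hat F(q)-\alpha|$. Hence
\[
  |\Delta_n|\le2b\,\big(|A_n(q)|+H|\hat F(q)-\alpha|\big).
\]
Both $A_n(q)$ and $\hat F(q)-\alpha$ are averages of bounded i.i.d.\ variables, with variances at most
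$H^2/n$ and $1/(4n)$. The second has mean zero. So does the first: by Eq.~\ref{eq:L1} and
$\int_{-b}^{q}f=\alpha=\int_{-b}^{q_h}f_h$,
\[
  \E[A_n(q)]=\lim_{h\to0}\frac1h\int_{-b}^q(f_h-f)\,dx=\lim_{h\to0}\frac1h\int_{q_h}^qf_h\,dx=0,
\]
because $q_h-q=O(h)$, $f_h\le e^{H|h|}f$, and $f$ is continuous with $f(q)=0$. The strong law of
large numbers gives $\Delta_n\to0$ almost surely, and the variance bounds give the lemma with
$C=3bH$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm1} and~\ref{thm2}}

By Proposition~\ref{prop}, the first term of Eq.~\ref{eq:dec} is an average of bounded i.i.d.\
variables with mean $\partial\,\MMD[X]$. It converges to this mean almost surely, while
$\Delta_n\to0$ by Lemma~\ref{lem} and $r_n\to0$. This proves Theorem~\ref{thm1}. Taking expectations
in Eq.~\ref{eq:dec} gives, for every $n\ge1$,
\[
  \big|\E[\hat g_n]-\partial\,\MMD[X]\big|\le2\,\E|\Delta_n|+\E|r_n|
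  \le\frac{2C}{\sqrt n}+\frac{2bH}{n},
\]
which proves Theorem~\ref{thm2}. \hfill$\square$

\end{document}
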